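# Inclusion probabilities and the limits of propensity score weighting with clustered survey data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated propensity score weights have been proposed for removing unmeasured cluster-level confounding from two-stage survey data. If sampling within clusters is informative, the analyst must also correct for selection, using whatever inclusion probabilities are released. We determine how much bias can be removed when they are released up to a fixed order $r$. Suppose that about $n$ units are sampled in each of $m$ independent clusters, the data are bounded, and the released probabilities are regular. Suppose also that the propensity score is logistic, bounded away from zero and one, and has a cluster effect of unknown distribution. The minimax error for the average treatment effect is then of order $m^{-1/2}+n^{-\alpha}$. Here $\alpha=\lfloor r/2\rfloor$ if nothing else is known about the design, and $\alpha=(r+1)/2$ if Horvitz–Thompson estimators are known to concentrate. If, in addition, the released probabilities approximate the unreleased ones, as under fine stratification, then $\alpha=r$. For the lower bounds, we construct informative designs whose data have exactly the distribution of simple random samples from another population. One bias-corrected weighting estimator attains all three rates. In particular, no method based on first-order weights has worst-case error of order $m^{-1/2}$ unless $n$ is at least of order $m^{1/2}$.

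## 1 Introduction

Units in an observational study often share a school, hospital or neighborhood whose unmeasured characteristics affect both treatment and outcome. Yang (2017) proposed to remove this confounding by calibrating inverse propensity score weights within each cluster. She extended the proposal to informative two-stage surveys, using first-order inclusion probabilities for point estimation and second-order ones for variance estimation. Her theory is stated for generalized linear mixed effects models and allows small within-cluster samples.

Two lines of work suggest that the small-sample bias of such estimators can be removed. First, in multilevel models, first-order weights leave a bias (Pfeffermann et al., 1998), but pairwise weights restore consistency for parameters that are determined by pairs of units (Graubard and Korn, 2011; Rao et al., 2013; Yi et al., 2016). Second, without informative sampling, the bias of an average effect can be reduced by pooling units (Lee and Weidner, 2021). Under regularity conditions, it can even be made exponentially small in the cluster size (Beyhum et al., 2026). It is natural to hope that a few orders of inclusion probabilities would combine these gains.

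In this article, we show that they do not, and we find what each order achieves. With the propensity score and design conditions of Section 2, the smallest worst-case bias is a power of the within-cluster sample size. We obtain the exponent for every fixed order and for three nested classes of designs. The lower bound applies to all estimators and is a failure of identification. We exhibit two surveys, both within Yang's mixed effects models, that have different treatment effects and identically distributed data files. One of the two uses simple random sampling, so the discrepancy cannot be diagnosed from the file. We are not aware of an earlier minimax bound for this problem.

## 2 Basic Setup

### 2.1 Observed data structure

We observe $m\ge2$ independent and identically distributed clusters, so the first stage of sampling is ignorable. Cluster $i$ has a latent vector $U_i$ and $N$ units. Given $U_i$, the vectors $\{X_{ij},A_{ij},Y_{ij}(0),Y_{ij}(1)\}$, $j=1,\ldots,N$, are independent and identically distributed. Here $X_{ij}\in\mathbb R^p$ is a covariate, $A_{ij}\in\{0,1\}$ is the treatment, and $Y_{ij}=Y_{ij}(A_{ij})$ is the outcome. We drop subscripts where possible. The target is
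$$
\tau=E\{\theta(U)\},\qquad \theta(U)=E\{Y(1)-Y(0)\mid U\}.
$$

A design $D$ is a distribution on subsets of $\{1,\ldots,N\}$. The design of a cluster may depend on $U$, on the values of its units and on independent random numbers. A sample $S$ is drawn from it. Write
$$
\pi_T=\mathrm{pr}_D(T\subset S),\qquad W_j=1(j\in S)/\pi_{\{j\}},\qquad \bar W=N^{-1}\sum_{j=1}^NW_j .
$$
For each cluster, the released file contains $N$, $S$, the values $(X_j,A_j,Y_j)$ for $j\in S$, and the $\pi_T$ with $|T|\le r$. We call a population model together with a rule for choosing designs a *scenario*.

Throughout, $r\ge1$ is fixed, and $n$ is a nominal within-cluster sample size with $n\ge4r$ and $N\ge2n$. The constant $\kappa$ below is known. The symbols $c$ and $C$, and the constants in $O(\cdot)$, depend only on $(r,p,\kappa)$. We write $(N)_t=N(N-1)\cdots(N-t+1)$.

### 2.2 Models and assumptions

**Assumption 1 (Latent ignorability).** Given $(X,U)$, the treatment $A$ is independent of $\{Y(0),Y(1)\}$. Both potential outcomes lie in $[0,1]$.

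**Assumption 2 (Propensity score).** With $U_1$ the first coordinate of $U$,
$$
\operatorname{logit}\mathrm{pr}(A=1\mid X,U)=X^{\mathrm T}\gamma+U_1 .
$$
This probability lies in $[\kappa^{-1},1-\kappa^{-1}]$. Moreover, $\|X\|\le\kappa$, $\|\gamma\|\le\kappa$, and $E\{\mathrm{var}(X\mid U)\}\succeq\kappa^{-1}I$.

The outcome regression and the joint distribution of $(X,U)$ are otherwise unrestricted.

### 2.3 Three classes of designs

For $|B|\le r$ and any $T$, define
$$
\lambda_B=\sum_{B'\subset B}(-1)^{|B|-|B'|}\log\pi_{B'},\qquad
\tilde\pi_T=\exp\Big(\sum_{B\subset T,\ |B|\le r}\lambda_B\Big). \tag{1}
$$
By Möbius inversion, $\tilde\pi_T=\pi_T$ when $|T|\le r$. For larger sets, $\tilde\pi_T$ is an approximation that can be computed from the file. For $r=1$ it is the product of the first-order probabilities.

**Assumption 3 (Regular released probabilities).** We have $\pi_{\{j\}}\ge n/(\kappa N)$ for all $j$, and $\pi_T>0$ for $|T|\le r$. For every possible sample $S$ and every $j\in S$,
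$$
\sum_{B:\ j\in B\subset S,\ 2\le|B|\le r}|\lambda_B|\le\kappa .
$$

**Assumption 4 (Concentration).** For all $z_1,\ldots,z_N\in[-1,1]$ and $t>0$,
$$
\mathrm{pr}_D\Big\{\Big|N^{-1}\sum_j(W_j-1)z_j\Big|>t\Big\}\le\kappa\exp\{-n\min(t,t^2)/\kappa\}.
$$

**Assumption 5 (Weak unreleased dependence).** For $r<t\le2r$,
$$
\sum_{|T|=t}|\pi_T/\tilde\pi_T-1|\le\kappa N^tn^{-r}.
$$

We consider classes $\mathcal D_1\supset\mathcal D_2\supset\mathcal D_3$, each with an exponent $\alpha$.

- $\mathcal D_1$, with $\alpha=\lfloor r/2\rfloor$, contains the designs that satisfy Assumption 3 and share their probabilities of order at most $r$ with some design satisfying Assumption 4. Only released quantities are restricted.
- $\mathcal D_2$, with $\alpha=(r+1)/2$, contains the designs that satisfy Assumptions 3 and 4.
- $\mathcal D_3$, with $\alpha=r$, contains the designs that satisfy Assumptions 3–5.

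For suitable $\kappa$, the class $\mathcal D_3$ includes simple random sampling (SRS), Poisson sampling and finely stratified sampling; see Appendix A.

## 3 Proposed methodology

To motivate the estimator, let $e_a=\mathrm{pr}(A=a\mid X,U)$ and define
$$
\zeta_a=\exp\{(1-2a)X^{\mathrm T}\gamma\},\qquad Z^a(\gamma)=1(A=a)\,(1,Y,\zeta_a,\zeta_aY)^{\mathrm T}.
$$
Assumption 2 gives $e_a\zeta_a=\exp\{(2a-1)U_1\}(1-e_a)$. The unknown factor is constant within a cluster and cancels from a ratio of cluster means. By Assumption 1,
$$
E\{Y(a)\mid U\}=F[E\{Z^a(\gamma)\mid U\}],\qquad F(x)=x_2+(1-x_1)x_4/x_3 . \tag{2}
$$

We therefore need to estimate a smooth function $F$ of a cluster mean $\mu=E(Z\mid U)$, where $\mu$ is known to lie in a closed convex set $\mathcal K$. For (2), take $\mathcal K=\{x:x_3\ge\kappa^{-1}\exp(-\kappa^2)\}$. Let $M_0=1$ and
$$
M_t=\frac1{(N)_t}\sum\frac{Z_{j_1}\otimes\cdots\otimes Z_{j_t}}{\tilde\pi_{\{j_1,\ldots,j_t\}}},\qquad t=1,\ldots,2r,
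$$
where the sum is over ordered tuples of distinct sampled units. Let $\mathcal M$ be the linear map on polynomials that replaces $x^{\otimes t}$ by $M_t$. Write $\hat\mu=M_1$, and let $\tilde\mu$ be its projection on $\mathcal K$. With $F_{y,l}$ denoting the Taylor polynomial of $F$ of degree $l$ at $y$, set
$$
\hat F=1(\bar W\le2)\,\mathcal MF_{\tilde\mu,2r}. \tag{3}
$$

The treatment effect is estimated in three steps.

**Step 1.** Split the clusters into two halves, as equal in size as possible. In each half, minimize over $\|\gamma'\|\le\kappa$ the average of the convex functions
$$
\ell_i(\gamma')=\frac{1(\bar W_i\le2)}{N(N-1)}\sum_{j\ne l\in S_i}\frac{A_{ij}(1-A_{il})}{\tilde\pi_{i,\{j,l\}}}\exp\{-(X_{ij}-X_{il})^{\mathrm T}\gamma'/2\}. \tag{4}
$$

**Step 2.** For cluster $i$, take the minimizer $\hat\gamma$ from the other half. Compute (3) with $Z=Z^1(\hat\gamma)$ and with $Z=Z^0(\hat\gamma)$. Let $\hat\theta_i$ be the first value minus the second.

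**Step 3.** Set $\hat\tau=m^{-1}\sum_i\hat\theta_i$ and $\hat V=\{m(m-1)\}^{-1}\sum_i(\hat\theta_i-\hat\tau)^2$.

**Remark 1.** The plug-in value $F(\hat\mu)$ uses the inverse propensity weights $1+\zeta_a(1-\hat\mu_1)/\hat\mu_3$. Their design-weighted total in each arm is $N$, which is the cluster-level calibration of Kim et al. (2016) and Yang (2017). The remaining terms in (3) correct its bias and keep the estimator linear in the outcomes. Estimating the terms of a Taylor expansion is a classical means of bias reduction. For $r=2$, (1) is the superposition approximation of Kirkwood (1935). Step 1 is a variant of the pairwise method of Graubard and Korn (2011).

## 4 Main results

The lower bound needs only a small submodel. Let $U$ be scalar, with $\xi=\operatorname{expit}(U)$ in $J=[0.55,0.65]$. Let $G$ be the standard Laplace distribution function. The potential outcomes are binary and independent of $A$ given $U$, with
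$$
\operatorname{logit}\mathrm{pr}(A=1\mid U)=U,\qquad G^{-1}[E\{Y(a)\mid U\}]=(2a-1)\log2+U. \tag{5}
$$
The covariate is uniform on $\{-1,1\}^p$ and independent of everything else. These are the generalized linear mixed effects models (1) and (2) of Yang (2017), with known links and known coefficients. Assumptions 1 and 2 hold when $\kappa\ge\max(3,p^{1/2})$.

Under (5), the values $(A,Y)=(1,1),(1,0),(0,1),(0,0)$ have probabilities
$$
f_\xi=\tfrac14(5\xi-1,\ 1-\xi,\ \xi,\ 4-5\xi),
$$
and the cluster effect, written as a function of $\xi$, is
$$
\theta(\xi)=\frac32-\frac1{4\xi}-\frac1{4(1-\xi)}. \tag{6}
$$

Because $f_\xi$ is affine in $\xi$, an informative design can make a cluster with parameter $\xi$ look exactly like one with parameter $\xi+w$. Such a shift alters the inclusion probabilities. However, those of order at most $r$ are polynomials in $w$ of degree at most $r$, whereas $\theta$ is not a polynomial. We combine shifts, some of them imaginary, whose effects on the released probabilities cancel and whose effects on $\theta$ do not.

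**Theorem 1.** *There is a constant $\kappa_0(r,p)$ such that the following holds for $\kappa\ge\kappa_0$, $n\ge4r$ and $N\ge2n$. For each of the three classes, with its exponent $\alpha$, there are two scenarios $\mathsf P$ and $\mathsf P'$ with designs in that class such that:*

1. *both follow (5), with possibly different distributions of $U$;*
2. *under $\mathsf P'$, every cluster is sampled by SRS of size $n$;*
3. *under $\mathsf P$, every design has fixed size $n$ and the inclusion probabilities of SRS up to order $r$;*
4. *for every $m$, the released file has the same distribution under $\mathsf P$ and $\mathsf P'$;*
5. *$|\tau(\mathsf P)-\tau(\mathsf P')|\ge cn^{-\alpha}$.*

The estimator of Section 3 matches this bound without being told the class.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that all designs lie in one of the three classes, with exponent $\alpha$. Then*
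$$
E\Big|\hat\tau-\frac1m\sum_{i=1}^m\theta(U_i)\Big|\le C\{(mn)^{-1/2}+m^{-1}+n^{-\alpha}\}. \tag{7}
$$
*If also $m\to\infty$, $m/n^{2\alpha}\to0$, and $\mathrm{var}\{\theta(U)\}$ is bounded away from zero, then $\hat V^{-1/2}(\hat\tau-\tau)\to\mathcal N(0,1)$ in distribution.*

**Corollary 1.** *Let $\kappa\ge\kappa_0$. Over the scenarios of Theorem 2 for a given class,*
$$
c(m^{-1/2}+n^{-\alpha})\le\inf_{\check\tau}\sup E|\check\tau-\tau|\le C(m^{-1/2}+n^{-\alpha}),
$$
*where the infimum is over all functions of the released file.*

The proofs are in the Appendix. Table 1 gives the resulting sample size requirements. In $\mathcal D_1$, third-order probabilities do not improve the rate obtained from second-order ones.

**Table 1.** Order of $n$ that is necessary and sufficient for minimax error $O(m^{-1/2})$.

| Class | Minimax bias | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|---|
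| $\mathcal D_1$ | $n^{-\lfloor r/2\rfloor}$ | unattainable | $m^{1/2}$ | $m^{1/2}$ | $m^{1/4}$ |
| $\mathcal D_2$ | $n^{-(r+1)/2}$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/4}$ | $m^{1/5}$ |
| $\mathcal D_3$ | $n^{-r}$ | $m^{1/2}$ | $m^{1/4}$ | $m^{1/6}$ | $m^{1/8}$ |

**Remark 2.** The bound $n^{-1}$ for first-order weights needs no unusual design. When $N=2n$, it holds for ordinary stratified sampling of one unit per stratum, with the strata unreleased (Appendix B.4). No rescaling or jackknifing of the weights can improve its order.

**Remark 3.** Theorem 2 of Yang (2017) is stated under regularity conditions that include consistency of her estimator. Theorem 1 shows that, for bounded $n$, consistency does not follow from the mixed effects models for any estimator. Yang also assumes that both arms appear in each cluster. In our scenarios, this fails in a given cluster with probability at most $2(0.65)^n$, which is negligible relative to $n^{-\alpha}$.

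**Remark 4.** Designs that imitate the low-order probabilities of SRS are classical (Wynn, 1977). Chen (2026) used a block design to show that low-order probabilities do not determine asymptotic normality. The exponent $\lfloor r/2\rfloor$ also governs the largest probability that $r$-wise independent bits are all one (Benjamini et al., 2012; Peled et al., 2011). These results concern how a particular statistic behaves when the design changes. In Theorem 1 the population changes as well, and the distribution of every statistic stays the same.

## 5 Discussion

The proof of Theorem 1 uses only two properties of $\theta$: it is smooth, and its derivative of order $r+1$ has no zero on $J$. The function $\operatorname{logit}(\xi)$ has both. The same lower bounds therefore hold for the mean intercept of a two-level logistic model whose random effect has an unspecified distribution.

Our results concern worst-case orders for fixed $r$. The least favorable populations depend on $n$, and we have made no attempt to obtain useful constants. A parametric distribution for the cluster effects, or a special outcome model, can avoid the lower bound. This is why the bound does not conflict with the consistency of pairwise likelihood. Unequal cluster sizes, informative first-stage sampling and orders $r$ that grow with $n$ remain to be studied.

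## Appendix

### Appendix A. Examples of designs

For SRS of size $n$, define $\lambda_B$ by (1) for all $|B|\le2r$. If $|B|=b\ge2$, then $\lambda_B$ is the forward difference of order $b-1$ at zero of $u\mapsto\log\{(n-u)/(N-u)\}$. Hence
$$
|\lambda_B|\le Cn^{1-b}. \tag{A1}
$$
This gives Assumption 3. It also gives $\pi_T/\tilde\pi_T=1+O(n^{-r})$ for $|T|\le2r$, and so Assumption 5. Assumption 4 holds with the bound $2\exp(-nt^2/2)$ (Hoeffding, 1963).

For Poisson sampling with probabilities at least a constant times $n/N$, we have $\tilde\pi_T=\pi_T$, and Bernstein's inequality gives Assumption 4.

Finally, consider stratified SRS with equal strata and a fixed number, at least $r$, of sampled units per stratum. For $|B|\ge2$, the term $\lambda_B$ is bounded, and it vanishes unless $B$ lies in one stratum. The ratio $\pi_T/\tilde\pi_T$ is bounded for $|T|\le2r$. It equals one unless $T$ has more than $r$ units in some stratum, which happens for a fraction $O(n^{-r})$ of the sets. Hoeffding's inequality gives Assumption 4.

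### Appendix B. Proof of Theorem 1

Put $s=r+1$ and $k=\lfloor r/2\rfloor$. By (6),
$$
\theta^{(s)}(\xi)=-\frac{s!}4\{(-1)^s\xi^{-s-1}+(1-\xi)^{-s-1}\}<0\quad\text{on }J. \tag{A2}
$$

#### B.1 Three lemmas

Fix a cluster with parameter $\xi$. Draw $2n$ units at random and arrange them in $n$ random pairs. In each pair, a coin selects one unit. Independent fair coins give SRS, and we write $E_0$ for expectation over such coins.

Let $g_\xi=(\partial f_\xi/\partial\xi)/f_\xi$. This function has mean zero under $f_\xi$, takes values in $[-7,3]$, and satisfies $f_\xi(1+wg_\xi)=f_{\xi+w}$. Let $v_j$ be its value at the selected unit of pair $j$ minus its value at the rejected unit. Then $|v_j|\le10$, and reversing coin $j$ changes the sign of $v_j$. Define
$$
L(w)=\prod_{j=1}^n(1+wv_j).
$$
For real $w$ and $y$,
$$
L(w)\ge0\ \text{ if }|w|\le0.1,\qquad E_0L(w)^2\le\exp(100nw^2),\qquad |L(\mathrm iy)|\le\exp(50ny^2). \tag{A3}
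$$

For a function $\varphi$ of the sampled labels and values, let $\Phi(\xi)$ be its expectation under SRS. This is a polynomial in $\xi$ of degree at most $n$.

**Lemma A1.** *Let $\mathcal A$ be a real linear functional on polynomials in $w$, with $\mathcal AP=P(0)$ whenever $\deg P\le r$. Suppose that $\mathcal AL\ge0$ for all pairs, coins and values. Then $\mathcal AL$ is a probability density for the coins, relative to fair coins. The resulting design has the inclusion probabilities of SRS up to order $r$. Under it, $\varphi$ has expectation $\mathcal A\{\Phi(\xi+\cdot)\}$.*

*Proof.* Fix the values and the pairs. If $\chi$ depends on at most $r$ coins, then $E_0\{L(w)\chi\}$ has degree at most $r$ in $w$, because every other factor of $L$ has mean one. Thus $E_0\{(\mathcal AL)\chi\}=E_0\chi$. Take $\chi=1$, and then $\chi=1(T\subset S)$ with $|T|\le r$, to obtain the first two claims.

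Next fix the pairs and coins, and average over the values. Integrating out a rejected unit turns $1+wv_j$ into $1+wg_\xi$, evaluated at the selected unit. This changes the distribution of that unit from $f_\xi$ to $f_{\xi+w}$. Hence $L(w)\varphi$ has mean $\Phi(\xi+w)$ under fair coins. Apply $\mathcal A$. ∎

Write $\|\cdot\|$ for the total variation norm of a signed measure.

**Lemma A2.** *Consider a scenario in which $\xi\sim\Pi$ and all designs have the SRS probabilities up to order $r$. Suppose that every $\varphi$ has expectation $\int\Phi\,d\Lambda$ for one signed measure $\Lambda$ on $J$. Then there are scenarios $\mathsf P$ and $\mathsf P'$ with identically distributed files and*
$$
|\tau(\mathsf P)-\tau(\mathsf P')|\ge\Big|\int\theta\,d(\Lambda-\Pi)\Big|\Big/\|\Lambda\| .
$$
*The scenario $\mathsf P'$ uses only SRS, and $\mathsf P$ uses SRS and the given designs.*

*Proof.* Write $\Lambda=\Lambda_+-\Lambda_-$ for the Jordan decomposition. Taking $\varphi=1$ shows that $a=\|\Lambda_+\|=1+\|\Lambda_-\|$.

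Under $\mathsf P'$, let $\xi\sim\Lambda_+/a$ and use SRS. Under $\mathsf P$, use the given scenario with probability $1/a$. Otherwise, draw $\xi$ from the normalized $\Lambda_-$ and use SRS. In both cases $\varphi$ has mean $\int\Phi\,d\Lambda_+/a$, and the released probabilities are the same constants. The treatment effects differ by $\int\theta\,d(\Lambda_+-\Pi-\Lambda_-)/a$. ∎

The next lemma uses a standard convolution of uniform densities (Hörmander, 1983, Section 1.3). From now on, $\Pi$ is the distribution that it provides.

**Lemma A3.** *There are a distribution $\Pi$ and signed measures $\rho_0=\Pi,\rho_1,\ldots,\rho_n$ on $[0.58,0.62]$ such that, for smooth $h$,*
$$
\int h^{(j)}d\Pi=\int h\,d\rho_j,\qquad \|\rho_j\|\le(100n^{1/2})^j(j!)^{1/2}.
$$

*Proof.* Let $\Pi$ be the distribution of $0.6+\sum_{j=1}^na_jV_j$, where the $V_j$ are independent and uniform on $[-1,1]$, and $a_j=1/\{100(jn)^{1/2}\}$. Then $\sum_ja_j\le0.02$. Apply
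$$
Eh'(x+a_lV_l)=\{h(x+a_l)-h(x-a_l)\}/(2a_l)
$$
for $l=1,\ldots,j$. The resulting measure has norm at most $(a_1\cdots a_j)^{-1}$. ∎

#### B.2 The classes $\mathcal D_1$ and $\mathcal D_2$

Take $\Delta=0.03$ for $\mathcal D_1$ and $\Delta=0.03n^{-1/2}$ for $\mathcal D_2$. Place mass $2^{-r}\binom sl$ at $l\Delta/s$, for $l=0,\ldots,s$. Let $\nu_0$ consist of the even $l$ and $\nu_1$ of the odd $l$. These are probability measures with the same moments up to order $r$. Moment matching of this kind is familiar from functional estimation (Lepski et al., 1999).

For $l=0,\ldots,k$, let $y_l=(l/n)^{1/2}$ and
$$
c_l=\int\prod_{0\le l'\le k,\ l'\ne l}\frac{nw^2+l'}{l'-l}\,d\nu_0(w).
$$
If $\deg P\le r$, then $P(w)+P(-w)$ is a polynomial of degree at most $k$ in $w^2$. Lagrange interpolation at the nodes $w^2=-l/n$ gives
$$
\int\{P(w)+P(-w)\}\,d\nu_0(w)=\sum_lc_l\{P(\mathrm iy_l)+P(-\mathrm iy_l)\}. \tag{A4}
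$$
In particular, $\sum_lc_l=1$. Also, $\sum_l|c_l|\le C(1+n\Delta^2)^k$. Set $\eta=\{2e^{50k}\sum_l|c_l|\}^{-1}$, so that
$$
c(1+n\Delta^2)^{-k}\le\eta\le1/2 .
$$

For $b=0,1$, define
$$
\mathcal A_bP=P(0)+\eta\Big[\int P(w)\,d\nu_b+\int P(-w)\,d\nu_0-\sum_lc_l\{P(\mathrm iy_l)+P(-\mathrm iy_l)\}\Big].
$$
By (A4) and moment matching, $\mathcal A_bP=P(0)$ when $\deg P\le r$. By (A3),
$$
\mathcal A_bL\ge1-2\eta e^{50k}\sum_l|c_l|=0.
$$
Lemma A1 applies, and the design belongs to $\mathcal D_1$ by Appendix A.

When $\Delta=0.03n^{-1/2}$, (A3) also gives $\{E_0(\mathcal A_bL)^2\}^{1/2}\le2+e^{0.045}<4$. By the Cauchy–Schwarz inequality, any event has probability at most four times the square root of its probability under SRS. The design then belongs to $\mathcal D_2$.

Now let $\xi\sim\Pi$. Expand $\Phi(\xi\pm\mathrm iy_l)$ in its finite Taylor series and use Lemma A3. The mean of $\varphi$ is $\int\Phi\,d\Lambda_b$, where
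$$
\Lambda_b=\Pi+\eta\Big\{\Pi*\nu_b+\Pi*\check\nu_0-2\sum_lc_l\sum_{j\le n,\ j\text{ even}}\frac{(\mathrm iy_l)^j}{j!}\rho_j\Big\},
$$
and $\check\nu_0$ is the reflection of $\nu_0$ about zero. This is a real measure on $J$, with
$$
\|\Lambda_b\|\le2+\sum_{j\ge0}\frac{(100k^{1/2})^j}{(j!)^{1/2}}\le C .
$$

The difference $\Lambda_0-\Lambda_1=\eta\,\Pi*(\nu_0-\nu_1)$ acts as an averaged finite difference of order $s$. By (A2),
$$
\Big|\int\theta\,d(\Lambda_0-\Lambda_1)\Big|\ge\eta2^{-r}(\Delta/s)^s\min_J|\theta^{(s)}|\ge c\,\Delta^{r+1}(1+n\Delta^2)^{-k}.
$$
For at least one $b$, therefore, $|\int\theta\,d(\Lambda_b-\Pi)|$ is at least half of this bound. Lemma A2 gives a gap of $cn^{-k}$ for $\mathcal D_1$ and $cn^{-(r+1)/2}$ for $\mathcal D_2$.

#### B.3 The class $\mathcal D_3$

Choose $H=\lfloor n/s\rfloor$ disjoint blocks $B_1,\ldots,B_H$ of $s$ pairs each, uniformly at random. Give the coins the density
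$$
\prod_{h=1}^H\Big(1+\epsilon\prod_{j\in B_h}v_j\Big), \tag{A5}
$$
where $0<\epsilon\le1/(2C_0)$ and $C_0=(100\,e\,s^{1/2})^s$. This density is nonnegative.

The derivative $L^{(j)}(0)$ is $j!$ times the elementary symmetric polynomial of degree $j$ in $v_1,\ldots,v_n$. Hence the average of (A5) over the blocks is $\mathcal AL$, where
$$
\mathcal AP=\sum_{b=0}^H\delta_bP^{(bs)}(0),\qquad \delta_b=\binom Hb\frac{\epsilon^b}{(n)_{bs}} .
$$
Lemma A1 applies, and so Assumption 3 holds. We check the other two design assumptions.

Given the pairs and blocks, each coin is fair and different blocks are independent. The sample mean of the $z_j$, minus their mean over the $2n$ paired units, is therefore a sum of at most $n$ independent centered terms bounded by $s/n$. Hoeffding's inequality, applied to this sum and to the SRS of $2n$ units, gives Assumption 4.

Let $|T|\le2r$. Given the pairs, the event $T\subset S$ is either impossible or prescribes $|T|$ coins. Averaging $\mathcal AL$ over the other coins removes every monomial that involves them. Since $|T|<2s$, what remains is $1+O(\delta_1)=1+O(n^{-r})$. Thus $\pi_T$ is its SRS value times $1+O(n^{-r})$, while $\tilde\pi_T$ is the same as under SRS. Assumption 5 follows from Appendix A.

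With $\xi\sim\Pi$, the mean of $\varphi$ is $\int\Phi\,d\Lambda$, where $\Lambda=\sum_b\delta_b\rho_{bs}$. We use the inequalities $(n)_j\ge(n/e)^j$, $(bs)!\le s^{bs}(b!)^s$ and $b!\le n^b$. They give
$$
\delta_b\le\frac{(\epsilon e^s)^b}{b!\,n^{br}},\qquad \|\rho_{bs}\|\le(100s^{1/2})^{bs}\,b!\,n^{br}.
$$
Therefore $\|\Lambda\|\le\sum_b(C_0\epsilon)^b\le2$, and $\delta_b\|\rho_{(b-1)s}\|\le(C_0\epsilon)^bn^{-r}$ for $b\ge1$.

By Lemma A3, $\int\theta\,d\rho_{bs}=\int\theta^{(s)}d\rho_{(b-1)s}$. Also, $\delta_1\ge\epsilon n^{-r}/(2s)$. Separating the term $b=1$, we obtain
$$
\Big|\int\theta\,d(\Lambda-\Pi)\Big|\ge n^{-r}\Big\{\frac{\epsilon}{2s}\min_J|\theta^{(s)}|-2C_0^2\epsilon^2\max_J|\theta^{(s)}|\Big\}.
$$
For small enough $\epsilon$, depending only on $r$, this is at least $cn^{-r}$. Lemma A2 completes the proof of Theorem 1. ∎

#### B.4 Verification of Remark 2

Let $r=1$ and $N=2n$. Condition on the four units in each block, but not on their pairing. There are three ways to split four units into two halves. Under (A5), the sample is either half of split $l$ with probability $q_l/2$, where
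$$
q_1+q_2+q_3=1,\qquad q_l\le(1+100\epsilon)/3\le1/2.
$$
The same distribution results from using split $l$ as two strata with probability $1-2q_l$, and drawing one unit from each stratum. A leftover pair is already a stratum. SRS is the case $\epsilon=0$.

### Appendix C. Proof of Theorem 2

We first study (3) in one cluster, conditionally on $U$.

**Lemma A4.** *Let $Z$ be bounded. Under Assumption 3, for every vector $y$ and $1\le l\le2r$,*
$$
\|\mathcal M(x-y)^{\otimes l}\|\le C\big(\|\hat\mu-y\|+|\bar W-1|+n^{-1/2}\big)^l .
$$

*Proof.* By polarization, it suffices to treat scalar $Z$. We use the connected-graph expansion of statistical mechanics (Ruelle, 1969, Chapter 4).

Let $\psi_b$ be the forward difference of order $b$ at zero of $t\mapsto\log\{N^t/(N)_t\}$. Then $\psi_0=\psi_1=0$, and $|\psi_b|\le CN^{1-b}$ as in (A1). Define $\phi$ on tuples of sampled units of length $b\ge2$ as follows.

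- If the entries are distinct and form the set $B$, put $\phi=\exp\{\psi_b-\lambda_B\}-1$, omitting $\lambda_B$ when $b>r$.
- Put $\phi(j,j)=-1$.
- Put $\phi=0$ on longer tuples with a repeated entry.

By (1),
$$
M_t=\sum_{(j_1,\ldots,j_t)\in S^t}\ \prod_{a=1}^t\frac{W_{j_a}Z_{j_a}}N\prod_{\mathcal E\subset\{1,\ldots,t\},\ |\mathcal E|\ge2}\{1+\phi(j_a:a\in\mathcal E)\}.
$$
Expand the last product as a sum over hypergraphs on $\{1,\ldots,t\}$. Each term factorizes over connected components. Thus $M_t$ is the sum, over partitions of $\{1,\ldots,t\}$, of $\prod_{\text{parts }Q}K_{|Q|}$. Here $K_t$ collects the connected hypergraphs, and $K_1=\hat\mu$. The same formula, with $K_1$ replaced by $\hat\mu-y$, gives $\mathcal M(x-y)^t$, by the binomial theorem.

By Assumption 3 and the bound on $\psi_b$, the sum of $|\phi|$ over tuples with one entry fixed is at most $C$. Order the edges of a connected hypergraph so that the first contains vertex 1 and each later edge meets an earlier one. Bound $W_{j_a}/N$ by $\kappa/n$ for $a\ge2$. Then sum over the new vertices of each edge, in reverse order, and finally over $j_1$. For $t\ge2$, this gives
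$$
|K_t|\le C\bar Wn^{1-t}\le C(|\bar W-1|+n^{-1/2})^t .
$$
Substitution in the partition formula proves the lemma. ∎

**Lemma A5.** *Let $Z$ be bounded and $\mu\in\mathcal K$. Suppose that $F$ is smooth, with derivatives bounded on bounded subsets of $\mathcal K$. For designs in any of the three classes, $|\hat F|\le C$. If $\alpha>0$, then also*
$$
|E(\hat F\mid U)-F(\mu)|\le Cn^{-\alpha},\qquad E[\{\hat F-F(\mu)\}^2\mid U]\le C/n .
$$

*Proof.* Put $R=\|\hat\mu-\mu\|+|\bar W-1|+n^{-1/2}$. We claim that
$$
|\hat F-\mathcal MF_{\mu,q-1}|\le CR^q,\qquad 1\le q\le2r. \tag{A6}
$$

If $\bar W\le2$, then $R\le C$, and both $\|\tilde\mu-\mu\|$ and $\|\hat\mu-\tilde\mu\|$ are at most $R$. Expand $F_{\tilde\mu,2r}-F_{\mu,q-1}$ in powers of $x-\tilde\mu$. The coefficient of degree $l$ is the $l$th derivative of $F-F_{\mu,q-1}$ at $\tilde\mu$, divided by $l!$. It is $O(R^{\max(q-l,0)})$ by Taylor's theorem. Lemma A4 then gives (A6).

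If $\bar W>2$, then $\hat F=0$ and $R\ge1$, so Lemma A4 with $y=\mu$ gives (A6).

The case $q=1$ shows that $|\hat F-F(\mu)|\le CR$, and hence that $\hat F$ is bounded.

Now take $q=2\alpha$, an integer between $2$ and $2r$. We have
$$
\hat\mu-\mu=N^{-1}\sum_j(W_j-1)Z_j+N^{-1}\sum_j(Z_j-\mu).
$$
The second sum is an average of $N\ge n$ independent bounded terms. In $\mathcal D_2$ and $\mathcal D_3$, Assumption 4 controls the first sum and $\bar W-1$. Thus
$$
E(R^q\mid U)\le Cn^{-q/2}.
$$
This also holds in $\mathcal D_1$. There $q$ is even and at most $r$, so the $q$th design moment of each coordinate depends only on the released probabilities. It therefore equals the moment under a design that satisfies Assumption 4. Since $q\ge2$, we also have $E(R^2\mid U)\le C/n$, which proves the last inequality of the lemma.

It remains to compute the mean of $\mathcal MF_{\mu,q-1}$. For $t\le r$, we have $\tilde\pi_T=\pi_T$ when $|T|=t$, and so $E(M_t\mid U)=\mu^{\otimes t}$. In $\mathcal D_1$ and $\mathcal D_2$, $q-1\le r$, and the mean is exactly $F(\mu)$. In $\mathcal D_3$, Assumption 5 gives $E(M_t\mid U)=\mu^{\otimes t}+O(n^{-r})$ for $t\le2r$, and the mean is $F(\mu)+O(n^{-r})$. Combine this with (A6). ∎

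We now prove the theorem. Since $\hat\tau$ is bounded, (7) is immediate if $\alpha=0$ or if $n$ is below any fixed constant. Suppose otherwise, and write $\varepsilon=(mn)^{-1/2}+m^{-1}+n^{-\alpha}$.

Consider Step 1, and let $\bar\ell$ be the average of (4) over one half. Each entry of $\nabla\ell_i(\gamma)$ has the form (3), with a quadratic function of cluster means in place of $F$ and with $\mathcal K$ the whole space. For two units $1$ and $2$ of a cluster, its target is the corresponding entry of
$$
-\tfrac12E\big[A_1(1-A_2)(X_1-X_2)\exp\{-(X_1-X_2)^{\mathrm T}\gamma/2\}\mid U\big].
$$
This is zero. Indeed, by Assumption 2, the conditional mean of $A_1(1-A_2)\exp\{-(X_1-X_2)^{\mathrm T}\gamma/2\}$ given $(X_1,X_2,U)$ is symmetric in $X_1$ and $X_2$. Lemma A5 and independence of the clusters give $E\|\nabla\bar\ell(\gamma)\|\le C\varepsilon$.

Throughout the parameter ball, $\nabla^2\bar\ell\succeq c\,\nabla^2\bar\ell(0)$. The entries of $\nabla^2\ell_i(0)$ again have the form (3). The mean of their target is
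$$
\tfrac14E\{A_1(1-A_2)(X_1-X_2)(X_1-X_2)^{\mathrm T}\}\succeq\tfrac12\kappa^{-3}I .
$$
By Lemma A5 and Chebyshev's inequality, for large $n$ we have $\nabla^2\bar\ell\succeq cI$ on the ball, except on an event of probability $C/m$. Off that event, strong convexity gives $\|\hat\gamma-\gamma\|\le C\|\nabla\bar\ell(\gamma)\|$. Hence $E\|\hat\gamma-\gamma\|\le C\varepsilon$.

Let $\theta_i(\gamma')$ be the difference between the two arms of the right side of (2), evaluated at $\gamma'$. It is Lipschitz in $\gamma'$, and $\theta_i(\gamma)=\theta(U_i)$. Given the other half, the variables $\hat\theta_i-\theta_i(\hat\gamma)$ are independent. By Lemma A5, they have mean $O(n^{-\alpha})$ and second moment $O(n^{-1})$. Averaging them, and adding the error $C\|\hat\gamma-\gamma\|$, proves (7).

Under the additional conditions, $m^{1/2}\varepsilon\to0$. The same bounds show that $m^{-1}\sum_i\{\hat\theta_i-\theta(U_i)\}^2\to0$ in probability. Thus $m\hat V-\mathrm{var}\{\theta(U)\}\to0$ in probability. The central limit theorem for the bounded variables $\theta(U_i)$ completes the proof. ∎

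### Appendix D. Proof of Corollary 1

The upper bound follows from (7) and $|\theta|\le1$. By Theorem 1, every estimator has risk at least $cn^{-\alpha}/2$ under one of $\mathsf P$ and $\mathsf P'$.

For the term $m^{-1/2}$, use (5) and SRS with $\xi\in\{0.55,0.65\}$. Give the first value probability $1/2$ in one scenario and $1/2+1/(4m^{1/2})$ in another. The treatment effects differ by a constant times $m^{-1/2}$. The Kullback–Leibler divergence of the second file from the first is at most $1/4$, even if every $\xi_i$ is revealed. Le Cam's two-point inequality gives the bound. ∎
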